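# The Price of Rarely Visited States in Learning POMDP Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovering a partially observable Markov decision process (POMDP) from one trajectory degrade with the probability of the least visited state, even for the parameters of frequent states. We determine how much of this is necessary when the observation and transition matrices have full rank.

We first construct POMDPs with $X$ states, constant $\ell_1$ conditioning and constant mixing time, in which a state occupied a quarter of the time cannot be learned from $2^{X-2}$ steps. We then show that for fixed $X$ the damage saturates. If transition probabilities are at least $\omega$ and the transition conditioning $\sigma$ is small, the minimax error after $N$ steps for the observation law of a frequent state is $\sigma^{-2}\max\{\omega,\sigma^{X-2}\}^{-1}N^{-1/2}$, capped at one and up to logarithms.

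Finally, we identify what replaces the visit count of a state $x$: the sum $n(x)$ of the squared beliefs in $x$. The parameters of every state can be estimated to accuracy $\widetilde O(n(x)^{-1/2})$ without ergodicity. This rate is optimal on every instance in which some action leads to each of two fixed states with probability bounded below. The upper bounds require all action probabilities to be bounded below, have constants at least exponential in $X$, and use exhaustive search.

## 1 Introduction

Model-based reinforcement learning rests on confidence intervals. In a Markov decision process (MDP) they are local. A state visited $n$ times under an exploratory policy is known to accuracy $n^{-1/2}$, whatever happens in other states.

Azizzadenesheli, Lazaric and Anandkumar (2016, Thm. 3) derived confidence intervals for POMDPs by a spectral method and built the algorithm SM-UCRL on them. These intervals have the same width for all states. The width grows at least as fast as $\omega_{\min}^{-5/2}$, where $\omega_{\min}$ is the smallest stationary probability: their bound has an explicit power $3/2$, and also divides by a singular value $\sigma_{1,3}=O(\omega_{\min})$. In Remark 2 after that theorem, they argue that one poorly visited state may harm the estimates of all others. They regard this as intrinsic to partial observability, but give no lower bound.

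This leaves three questions. **1)** Can a rare state make a frequent state hard to learn? **2)** If so, does the harm grow without limit as the state gets rarer? **3)** What plays the role of the visit count?

### 1.1 Summary of Results

Let $\gamma$ and $\sigma$ measure the $\ell_1$ conditioning of the observation and transition matrices. The answer to the first question is yes, and the answer to the second is no.

**Theorem (Informal Result on Frequent States; see Thm. 1 and Cor. 5).** *There are POMDPs with $\gamma=1/6$, $\sigma=1/32$ and constant mixing time in which learning the observation law of a state of probability at least $1/4$ takes more than $2^{X-2}$ steps.*

*Now fix the model sizes, $\gamma=1/6$ and a positive lower bound on action probabilities. Let $\sigma$ be small and let all transition probabilities be at least $\omega\in[0,1/(4X)]$. For a state always entered with probability at least $1/8$, the minimax error of the observation law is*
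$$\widetilde\Theta\left(\min\left\{1,\ \frac{1}{\sigma^2\max\{\omega,\sigma^{X-2}\}\sqrt N}\right\}\right).$$
*The lower bounds concern estimators whose output has separated observation laws.*

So $\omega_{\min}$ can be removed from the guarantee, and the price of removing it is exponential in $X$.

For the third question, let $b_t(x)$ be the posterior probability of being in $x$ at time $t$, and put $n_N(x)=\sum_{t\le N}b_t(x)^2$. In an MDP this is the number of visits to $x$.

**Theorem (Informal Result on Visit Counts; see Thms. 3 and 4).** *Fix the model sizes, $\gamma$, $\sigma$ and a positive lower bound on action probabilities. Under any such adaptive policy, the observation, reward and transition laws of every state $x$ have computable confidence intervals of width $\widetilde O(n_N(x)^{-1/2})$. Conversely, suppose that some action leads from everywhere to each of two fixed states with probability bounded below. Then every valid interval for the transitions of $x$ has width $\Omega(n_N(x)^{-1/2})$ with constant probability.*

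**Analysis of the lower bounds.** A hidden state is identified by three views: the past, the current observation and the future. We build two frequent states whose pasts differ only after the process has climbed a long ladder of increasingly rare states. The ladder keeps the transition matrix well conditioned, although its top is almost never reached. The second lower bound follows from a self-bounding inequality for the relative entropy between two filters.

**Analysis of the estimator.** We show that two models with close short-term predictions have close parameters at $x$, in proportion to the current belief in $x$. The Cayley–Hamilton theorem turns any belief into a measure that one transition can increase only by a bounded factor. This measure takes the place of the stationary distribution. The determinant of the associated backward kernel is bounded below however unequal the state probabilities are.

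### 1.2 Related Work

Xiong et al. (2022) and Russo et al. (2025) extend spectral recovery to learners that compete with belief-based policies. The latter also pool data from several policies. The closest upper bound is that of Zhang et al. (2026), who convert likelihood gaps into parameter errors and also treat overcomplete models. In our setting they assume a memoryless policy and an ergodic chain, and their constants are polynomial in $1/\omega_{\min}$ and the other problem parameters. Thm. 1 shows that $1/\omega_{\min}$ cannot be deleted from such a polynomial, even for a frequent state.

The closest lower bound is that of Abraham et al. (2023). They find the minimax rate for two-state hidden Markov models (HMMs), measured on the worse of the two states. Its dependence on our parameters is $(\sigma^2\omega\sqrt N)^{-1}$. We show that with more states this rate spreads to frequent states, and we locate where the spreading stops. Lehéricy (2018) gives state-by-state rates that adapt to the smoothness of each emission density. Pham et al. (2026) pass from probability-weighted errors in HMMs to errors for single states by dividing by the state probabilities. The lower bounds of Sharan et al. (2017) concern overcomplete HMMs, and those of Chen et al. (2023) concern episodic policy learning. To our knowledge, neither the saturation rate nor the characterization by $n_N(x)$ has appeared before.

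Several tools are borrowed.

- Relative entropy as a potential for misspecified filters comes from Even-Dar et al. (2007); see also Golowich et al. (2023).
- The two-point argument for interval widths follows Low (1997).
- The passage from likelihood to prediction error is standard, and is used by Liu et al. (2022) and Zhang et al. (2026).
- Lemma 6 is a quantitative form of the classical uniqueness of three-way decompositions (Leurgans et al., 1993). Related robust versions are due to Bhaskara et al. (2014) and Auddy and Yuan (2023).
- The ladder exploits the known non-identifiability of mixtures with two views (see Anandkumar et al., 2012).

### 1.3 Paper Organization

Sect. 2 fixes the model. Sect. 3 states the lower bounds and Sect. 4 the matching upper bounds. Sect. 5 concludes and Sect. 6 collects the notation. All proofs are in the appendix.

## 2 Preliminaries

A POMDP $M$ has $X\ge2$ states, $A$ actions, $Y$ observations and $R$ reward values. It is specified by an initial law and densities $f_O(y|x)$, $f_R(r|x,a)$ and $f_T(x'|x,a)$. We write $O$ for the matrix with columns $O_x=f_O(\cdot|x)$, and $T_a$ for the matrix with rows $f_T(\cdot|x,a)$.

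At time $t$ the state $x_t$ emits $y_t$, and the agent draws $a_t\sim\pi_t(\cdot|z_{1:t-1},y_t)$, where $z_t=(y_t,a_t,r_t)$. The reward $r_t$ and the state $x_{t+1}$ are then drawn independently given $(x_t,a_t)$. Let $\mathcal F_t$ be generated by $z_{1:t}$. The beliefs before and after step $t$ are the row vectors
$$p_t=\mathbb P_M(x_t\in\cdot\,|\,\mathcal F_{t-1}),\qquad b_t=\mathbb P_M(x_t\in\cdot\,|\,\mathcal F_t),$$
so that $p_{t+1}=b_tT_{a_t}$. The *visit frequency* and the *effective count* of $x$ are
$$\omega_N(x)=\frac1N\sum_{t\le N}\mathbb 1\{x_t=x\},\qquad n_N(x)=\sum_{t\le N}b_t(x)^2 .$$

**Assumption 1 (Observability).** $\|Ov\|_1\ge\gamma\|v\|_1$ for all $v\in\mathbb R^X$.

**Assumption 2 (Invertibility).** $\|vT_a\|_1\ge\sigma\|v\|_1$ for all $v\in\mathbb R^X$ and all $a$.

We denote this class by $\mathcal M(\gamma,\sigma)$, with $\gamma,\sigma\in(0,1]$. These are the two rank assumptions of Azizzadenesheli et al. in quantitative form. The best constants agree with the smallest singular values up to factors $\sqrt X$ and $\sqrt Y$.

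States are identifiable only up to their labels. To compare $M'$ with $M$, we first *align* it: repeatedly match the $\ell_1$-closest pair of unmatched columns of $O$ and $O'$, breaking ties by index. We then put
$$\mathrm{err}_x(M,M')=\max_a\max\big\{\|O_x-O'_x\|_1,\ \|(f_R-f_R')(\cdot|x,a)\|_1,\ \|(f_T-f_T')(\cdot|x,a)\|_1\big\}.$$

An *estimator* maps $z_{1:N}$ to a model $\widehat M$ with $X$ states.

## 3 Lower Bounds on Learning the Parameters

### 3.1 The ladder model

Let $X\ge3$ and $k=X-2$. States and observations are both indexed by $\{+,-,1,\dots,k\}$. The reward is constant and all actions have the same effect. Let $\mathsf u$ be the uniform distribution, and put
$$\nu=\tfrac12(e_++e_-),\qquad h=\tfrac12(e_+-e_-),\qquad \bar o=\tfrac12(\mathsf u+\nu),\qquad g=\tfrac14h .$$

Fix $s\in(0,1/2]$ and $\omega\in[0,1/(4X)]$. For $\lambda\in[1,2]$, the model $M_\lambda$ has observation laws
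$$O_\pm=\bar o\pm\lambda g,\qquad O_i=\tfrac12(\mathsf u+e_i).$$
Its initial law is $\bar\nu=(1-2k\omega)\nu+2\omega\sum_{i=1}^ke_i$. At each step it restarts from $\bar\nu$ with probability $1-s$. Otherwise it moves according to the stochastic matrix $L$ with rows
$$L_\pm=\tfrac12(\nu+e_1)\pm\tfrac1{2\lambda}(e_1-\nu),\qquad L_i=e_{i+1}\ \ (i<k),\qquad L_k=\nu+h/\lambda .$$

The chain is ergodic, and each step contracts total variation by at least one half. All transition probabilities are at least $\omega$. Those into $+$ are at least $1/8$, and at least $1/4$ when $\omega=0$.

Call an estimator *separated* if the observation laws in its output are pairwise at $\ell_1$ distance at least $1/6$. This holds whenever the output satisfies Asm. 1 with $\gamma=1/12$. The condition prevents an estimator from spending two of its states on two guesses for one true state.

**Theorem 1 (Hardness of a Frequent State).** *Every $M_\lambda$ belongs to $\mathcal M(1/6,\sigma)$ with $\sigma=s/16$. In each of the following cases there is a $\lambda'$ such that the laws $O_+$ of $M_1$ and $M_{\lambda'}$ are at $\ell_1$ distance $2\varepsilon$, while under every policy the laws of $z_{1:N}$ are at total variation distance at most $1/2$.*

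*(a) $s=1/2$, $\omega=0$, $N\le2^{X-2}$ and $\varepsilon=1/32$.*

*(b) $\sigma\le\sigma_X$, $N\ge 1$ and $\varepsilon=c_X\,r_N(\sigma,\omega)$, where $\sigma_X,c_X>0$ depend only on $X$ and*
$$r_N(\sigma,\omega)=\min\left\{1,\ \frac1{\sigma^2\max\{\omega,\sigma^{X-2}\}\sqrt N}\right\}.$$

*In both cases, every separated estimator has $\min_j\|\widehat O_j-O_+\|_1\ge\varepsilon$ with probability at least $1/4$ under one of the two models.*

**Remark 1 (mechanism).** Increasing $\lambda$ moves the observation laws of $+$ and $-$ apart and moves their transition laws together. The two changes cancel exactly whenever the pair is entered with equal probabilities. The only unequal entrance is from the top of the ladder.

The ambiguity matters when the learned model is used for a task defined on the hidden states.

**Corollary 2 (Unobserved Payoffs).** *Take $s=1/2$, $\omega=0$, two actions and $N\le2^{X-2}$. There is a known payoff function of $(x,a)$ with values in $[-1,1]$ such that the following holds. Any learner that does not observe its payoffs earns, in expectation under $M_1$ or under $M_2$, at least $N/512-1/2$ less than the best memoryless policy.*

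### 3.2 The effective number of visits

The next bound holds instance by instance, under one further condition.

**Assumption 3 (Two Hubs).** There are an action $a$, states $u\ne u'$ and $\rho>0$ such that $f_T(u|x',a)\ge\rho$ and $f_T(u'|x',a)\ge\rho$ for all $x'$.

This is weaker than positivity of all transitions. The other states may be arbitrarily rare, and the other actions need not mix.

**Theorem 3 (Instance-wise Lower Bound).** *Let $M\in\mathcal M(\gamma,\sigma)$ satisfy Asm. 3. Fix a state $x$ and a number $n\ge1$, and put $\theta=\rho\gamma\sigma/(16\sqrt n)$. There is a model $M'\in\mathcal M(\gamma,\sigma/2)$, differing from $M$ only in $f_T(\cdot|x,a)$, such that for every policy, horizon and estimator,*
$$\mathbb P_M\big(\mathrm{err}_x(M,\widehat M)\ge\theta\big)+\mathbb P_{M'}\big(\mathrm{err}_x(M',\widehat M)\ge\theta\big)\ \ge\ \mathbb P_M\big(n_N(x)\le n\big)-\tfrac18 .$$
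*Suppose the estimator also attaches a radius to each of its states, and the radius $\mathcal B(x)$ aligned with $x$ bounds $\mathrm{err}_x$ with probability at least $1-\delta$ under both models. Then*
$$\mathbb P_M\big(n_N(x)\le n\ \text{ and }\ \mathcal B(x)<\theta\big)\le\tfrac18+2\delta .$$

**Remark 2 (size of the effective count).** Let $w=\mathbb E\,\omega_N(x)$. Jensen's inequality and $b_t(x)\le1$ give $Nw^2\le\mathbb E\,n_N(x)\le Nw$. MDPs attain the upper end.

For an example that can reach the lower end, take constant rewards and $\ell\ge1$. Suppose that $x$ is entered, initially or from another state, with probability at most $\epsilon$, and is kept with probability at most $1/(2\ell)$. Suppose that each observation is either private to $x$, or at most $\ell$ times as likely in $x$ as in any other state. Then
$$b_t(x)\le\mathbb 1\{y_t\text{ private}\}+\ell\epsilon+\tfrac12b_{t-1}(x).$$
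Hence $N_{\rm priv}\le n_N(x)\le8(N_{\rm priv}+\ell^2\epsilon^2N)$, where $N_{\rm priv}$ counts the private observations.

## 4 A Matching Estimator

**Assumption 4 (Exploration).** $\pi_t(a|z_{1:t-1},y_t)\ge\pi_{\min}>0$ for all actions and histories.

The policy may have memory, may change over time, and need not be known to the estimator.

**The algorithm.** Let $d=X(AX+AR+Y+1)$ be the number of model entries, and let $\eta=\gamma\sigma/(4dN)$. To *round* a model, replace every entry $q$ by $\eta(\lfloor q/\eta\rfloor+1)$ and renormalize each distribution. Let $\mathcal G$ be the finite set of roundings of models in $\mathcal M(\gamma,\sigma)$. The estimator returns a model $\widehat M\in\mathcal G$ of maximum likelihood. It also returns the beliefs $\hat b_t$ of that model and the counts $\hat n_N(x)=\sum_t\hat b_t(x)^2$.

**Error analysis.** From here on, $C$ and $K$ denote quantities that may change from line to line and satisfy
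$$C\le\gamma^{-c}(X/\pi_{\min})^{cX},\qquad K\le\gamma^{-c}\big(X/(\sigma\pi_{\min})\big)^{cX}$$
for an absolute constant $c$. In particular, $C$ does not depend on $\sigma$. Put $\iota=d\log(dN/(\gamma\sigma))+\log(1/\delta)$.

**Theorem 4 (State-wise Learning).** *Under Asm. 1, 2 and 4, we have $\widehat M\in\mathcal M(\gamma/2,\sigma/2)$. With probability at least $1-\delta$, the following hold for all states $x$ at once, after alignment.*

*(a) The parameters and the beliefs satisfy*
$$\mathrm{err}_x(M,\widehat M)\le K\sqrt{\frac{\iota}{\max\{n_N(x),\hat n_N(x)\}}},\qquad\sum_{t\le N}\|b_t-\hat b_t\|_1^2\le K\iota .$$

*(b) The observation laws satisfy*
$$\omega_N(x)\,\|\widehat O_x-O_x\|_1\le\frac{C}{\sigma^2\max\{\min_{x'}\omega_N(x'),\ \sigma^{X-2}\}}\sqrt{\frac\iota N}.$$

**Corollary 5 (Minimax Rate).** *Fix $X=Y\ge3$, $A$, $R$ and a policy satisfying Asm. 4. Let $\sigma\le\sigma_X$ and $0\le\omega\le1/(4X)$. Consider the models in $\mathcal M(1/6,\sigma)$ whose transition probabilities are all at least $\omega$, and at least $1/8$ into a marked state $x$. The smallest $\ell_1$ error for $O_x$ that a separated estimator can guarantee on this class with probability $7/8$ lies between*
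$$c_X\,r_N(\sigma,\omega)\qquad\text{and}\qquad C'\,r_N(\sigma,\omega)\sqrt{\log(N/\sigma)},$$
*where $C'$ depends only on $X$, $A$, $R$ and $\pi_{\min}$.*

**Remark 3 (computable intervals).** The radius $\min\{2,K\sqrt{\iota/\hat n_N(x)}\}$ uses only the data, the model sizes, $\gamma$, $\sigma$, $\pi_{\min}$ and $\delta$. It needs no mixing time or stationary probability. By the second bound in (a), $\sqrt{\hat n_N(x)}\ge\sqrt{n_N(x)}-\sqrt{K\iota}$, so the radius is $\widetilde O(n_N(x)^{-1/2})$. Under Asm. 3, Thm. 3 shows that this order is optimal for intervals that remain valid on $\mathcal M(\gamma,\sigma/2)$.

**Remark 4 (the constant).** In the models of Thm. 1(a), $b_t(+)\ge1/(8X)$ at all times. Any bound of the form (a) therefore needs $K\ge2^{X/2}/\mathrm{poly}(X)$, even with one action and constant $\gamma,\sigma$. By Thm. 1(b), the powers of $\sigma$ in (b) are optimal.

## 5 Conclusion

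Rare states can harm the estimation of frequent ones, as Azizzadenesheli et al. expected, and the harm can be exponential in $X$. For fixed sizes and conditioning, however, it is bounded by a constant. Coverage of the whole state space is then unnecessary, and each state is learned according to its own effective count.

Four limitations remain. **1)** Thm. 3 perturbs a transition law, so the observation law alone may be easier to learn on some instances. **2)** We do not know whether the factor $\pi_{\min}^{-O(X)}$ is needed. **3)** The estimator searches a grid of size exponential in $d$. **4)** Apart from Cor. 2, the results concern parameter recovery. They imply no regret lower bound when rewards are observed.

## 6 Table of Notation

| Symbol | Meaning |
|---|---|
| $\gamma,\sigma$ | $\ell_1$ conditioning of $O$ and of the $T_a$ |
| $p_t,b_t$ | beliefs before and after step $t$ |
| $\omega_N(x),\ n_N(x)$ | visit frequency and effective count |
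| $\mathrm{err}_x$ | largest error among the laws attached to $x$ |
| $r_N(\sigma,\omega)$ | minimax rate for a frequent state |
| $d,\iota$ | number of model entries, and logarithmic factor |
| $C,K$ | constants without and with dependence on $\sigma$ |

## Appendix A. Organization of the Appendix

App. B analyzes the ladder and App. C proves the instance-wise lower bound. App. D proves a deterministic stability bound, which App. E combines with a likelihood argument to obtain the upper bounds. Unmarked norms are entrywise $\ell_1$ norms.

## Appendix B. Proof of Thm. 1 and Cor. 2

Actions do not affect the ladder, and their law given the observations does not depend on $\lambda$. For Thm. 1 it therefore suffices to compare the laws of $y_{1:N}$.

**Step 1 (conditioning).** For $v\in\mathbb R^X$, put $\bar v=v_++v_-$ and $\tilde v=v_+-v_-$. We use the identities
$$|v_+|+|v_-|=\max\{|\bar v|,|\tilde v|\},\qquad\|\alpha\nu+\beta h\|=\max\{|\alpha|,|\beta|\}.$$
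We also use that $|\sum_xv_x|$ is at most both $\|Ov\|$ and $\|vT\|$.

For the observations,
$$Ov=\tfrac12\Big(\sum_xv_x\Big)\mathsf u+\tfrac12\Big(\bar v\,\nu+\tfrac\lambda2\tilde v\,h+\sum_{i=1}^kv_ie_i\Big).$$
The second bracket has norm at least $\|v\|/2$. Hence $\|v\|/4\le\frac32\|Ov\|$, which gives $\gamma=1/6$.

For the transitions,
$$vL=\alpha e_1+\sum_{i<k}v_ie_{i+1}+\beta\nu+\frac{v_k}\lambda h,\qquad\alpha=\frac{\bar v}2+\frac{\tilde v}{2\lambda},\quad\beta=\frac{\bar v}2-\frac{\tilde v}{2\lambda}+v_k .$$
Let $G=\max\{|\beta|,|v_k|/\lambda\}$. Then $|v_k|\le2G$, $\bar v=\alpha+\beta-v_k$ and $\tilde v=\lambda(\alpha-\beta+v_k)$. It follows that
$$\|v\|\le2|\alpha|+8G+\sum_{i<k}|v_i|\le8\|vL\|.$$
Since $s\|vL\|\le\|vT\|+|\sum_xv_x|\le2\|vT\|$, we obtain $\sigma=s/16$.

**Step 2 (from testing to estimation).** Let $\lambda'=1+8\varepsilon$ with $\varepsilon\le1/32$. Since $\|g\|=1/4$, the two laws $O_+$ are at distance $2\varepsilon$. A separated estimate cannot have a column strictly within $\varepsilon$ of each of them. Those columns would be distinct and less than $4\varepsilon\le1/8$ apart.

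The two success events are thus disjoint. If the total variation distance is at most $1/2$, the failure probabilities sum to at least $1/2$. It remains to bound that distance.

**Step 3 (part (a)).** Let $\omega=0$. Generate each state by first drawing a *label* in $\{0,1,\dots,k,*\}$. Label $i\ge1$ gives state $i$. Label $0$ gives a draw from $\nu$. Label $*$ gives a draw from $\nu+h/\lambda$, and is produced only by an $L$-move from $k$.

From state $\pm$, the next label has law $\bar\tau\pm\frac s{2\lambda}(e_1-e_0)$, where $\bar\tau=(1-\frac s2)e_0+\frac s2e_1$. Given label $0$, the current observation and the next label therefore have joint law
$$\frac12\sum_\pm(\bar o\pm\lambda g)\otimes\Big(\bar\tau\pm\frac s{2\lambda}(e_1-e_0)\Big)=\bar o\otimes\bar\tau+\frac s2\,g\otimes(e_1-e_0).$$
This does not depend on $\lambda$. Neither does the corresponding law given a label $i\ge1$.

The first label is $0$. So the labels and observations of any two models $M_\lambda$ can be coupled to agree until the first $*$. A label $*$ at a given time requires $k+1$ consecutive $L$-moves, which has probability at most $s^{X-1}$. For $s=1/2$ and $N\le2^{X-2}$, the expected number of labels $*$ is at most $1/2$. This proves (a).

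**Step 4 (part (b)).** In this step $C_X$ denotes constants depending only on $X$. Write the belief of $M_\lambda$ as
$$p_t=m_t\nu+\frac{\xi_t}\lambda h+\sum_{i=1}^kp_t(i)e_i,$$
and use the coordinates $\zeta_t=(m_t,\xi_t,p_t(1),\dots,p_t(k))$. They satisfy $\|\zeta_t\|\le3$, and $\zeta_1$ does not depend on $\lambda$. The predicted law of $y_t$ is
$$q_t(y)=m_t\bar o(y)+\xi_tg(y)+\sum_ip_t(i)O_i(y)\ \ge\ \frac1{2X}.$$
This is a linear function of $\zeta_t$ whose coefficients do not involve $\lambda$.

The two numbers $p_t(\pm)O_\pm(y)$ have sum $m_t\bar o(y)+\xi_tg(y)$ and difference $\lambda m_tg(y)+\xi_t\bar o(y)/\lambda$. The rows $L_\pm$ divide this difference by $2\lambda$. Hence
$$\zeta_{t+1}=(1-s)\zeta_1+\frac s{q_t(y_t)}\Big(\Lambda_{y_t}\zeta_t+\frac{\xi_t\,\bar o(y_t)}{2\lambda^2}\,\mathbf j\Big).\tag{1}$$
Here $\mathbf j$ is the coordinate vector of $e_1-\nu$, and $\Lambda_y$ is a matrix with bounded entries that does not depend on $\lambda$.

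On every trajectory,
$$p_t(1)\le2\omega+s,\qquad p_{t+1}(i+1)\le2\omega+2Xs\,p_t(i),\qquad0\le\xi_{t+1}\le2Xs\,p_t(k).$$
Since $p_1(i)=2\omega$ and $\xi_1=0$, induction on $i$ gives $\xi_t\le C_Xs(\omega+s^k)$.

Run (1) for $\lambda=1$ and for $\lambda'$ on the same observations. Both denominators are at least $1/(2X)$, so
$$\|\zeta_{t+1}-\zeta'_{t+1}\|\le C_Xs\big(\|\zeta_t-\zeta'_t\|+\xi_t(\lambda'-1)\big).$$
Choose $\sigma_X\le 1/32$ so that $C_Xs\le1/2$ in this inequality. Then, for all $t$,
$$\|q_t-q_t'\|\le C_Xs^2(\omega+s^k)(\lambda'-1).$$

Finally, $\mathrm{KL}(q_t\|q_t')\le\chi^2(q_t\|q_t')\le2X\|q_t-q_t'\|^2$. By the chain rule, the divergence between the trajectory laws is at most $C_XNs^4(\omega+s^k)^2\varepsilon^2$. This is at most $1/2$ when $\varepsilon=c_Xr_N(\sigma,\omega)$ and $c_X\le 1/32$ is small enough. Pinsker's inequality completes the proof. ∎

**Proof of Cor. 2.** Let $\kappa=\bar o(+)\in(1/4,1/2)$. The action *pass* pays $0$. The action *bet* pays $\pm\kappa-3/16$ in state $\pm$, and $0$ in the other states. Given label $0$ and everything earlier, the expected payoff of betting exactly when the observation is $y$ equals
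$$\kappa\lambda g(y)-\tfrac3{16}\bar o(y).$$
This is negative for $y\ne+$, and equals $\kappa(2\lambda-3)/16$ for $y=+$.

Compare the learner with the policy that always passes in $M_1$, and with the policy that bets exactly on $y=+$ in $M_2$. Steps with label $i\ge1$ contribute no regret. Steps with label $*$ contribute at least $-1/2$ in total in each model.

At a step with label $0$, the conditional regret is at least $1/64$ times the probability that the learner would disagree with the comparator on seeing $+$. For the same history, these probabilities in the two models sum to one. By Step 3, histories of labels and observations without $*$ are equally likely in both models. The expected number of steps with label $0$ and no earlier $*$ is at least $N/4$. The two regrets therefore sum to at least $N/256-1$. ∎

## Appendix C. Proof of Thm. 3

Obtain $M'$ by adding $\theta(e_u-e_{u'})$ to row $x$ of $T_a$. Since $2\theta\le\sigma/2$, we have $M'\in\mathcal M(\gamma,\sigma/2)$. Since $\theta\le\rho/2$, the two models have the same zero entries, so all divergences below are finite. Primes denote the beliefs of $M'$ along the same trajectory. Expectations and effective counts refer to $M$.

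**Step 1 (observation).** Let $D_t=\mathrm{KL}(p_t\|p_t')$. Let $J_t$ be the divergence between the two conditional laws of $z_t$ given $\mathcal F_{t-1}$. Both models have the same channel from $x_t$ to $z_t$. Applying the chain rule to $(x_t,z_t)$ in both orders gives
$$D_t=J_t+\mathbb E\big[\mathrm{KL}(b_t\|b_t')\,\big|\,\mathcal F_{t-1}\big].\tag{2}$$
Pinsker's inequality for $y_t$, together with Asm. 1, gives
$$J_t\ge\tfrac12\gamma^2\|p_t-p_t'\|^2.\tag{3}$$

**Step 2 (transition).** We claim that
$$D_{t+1}\le\mathrm{KL}(b_t\|b_t')+\frac{2\theta}\rho\,b_t(x)\,\|p_{t+1}-p_{t+1}'\|.\tag{4}$$
If $a_t\ne a$, this is data processing.

If $a_t=a$, write $p=p_{t+1}$, $p'=p_{t+1}'$ and $q=b_tT_a'=p+\theta b_t(x)(e_u-e_{u'})$. Data processing and convexity of $\mathrm{KL}(\cdot\|p')$ give
$$\mathrm{KL}(b_t\|b_t')\ge\mathrm{KL}(q\|p')\ge\mathrm{KL}(p\|p')+\theta b_t(x)\Big(\log\frac{p(u)}{p'(u)}-\log\frac{p(u')}{p'(u')}\Big).$$
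The four probabilities in the bracket are at least $\rho/2$. Its absolute value is thus at most $2\|p-p'\|/\rho$, which proves (4).

**Step 3 (self-bounding).** Let $I_t=\mathbb 1\{n_{t-1}(x)\le n\}$. This sequence is predictable and nonincreasing, and $\sum_tI_{t+1}b_t(x)^2\le n$. Put $J=\sum_{t\le N}\mathbb E[I_tJ_t]$. By (2) and (4), for $t<N$,
$$\mathbb E[I_tJ_t]\le\mathbb E[I_tD_t]-\mathbb E[I_{t+1}D_{t+1}]+\frac{2\theta}\rho\,\mathbb E\big[I_{t+1}b_t(x)\|p_{t+1}-p_{t+1}'\|\big].$$
Also $D_1=0$ and $J_N\le D_N$. Summing, and then using Cauchy–Schwarz and (3), yields
$$J\le\frac{2\theta}\rho\sqrt n\,\frac{\sqrt{2J}}\gamma,\qquad\text{so}\qquad J\le\frac{8\theta^2n}{\rho^2\gamma^2}\le\frac1{32}.$$

**Step 4 (conclusion).** Stop the trajectory at the first $t$ with $n_t(x)>n$, or at $N$ if that is earlier. The divergence between the two stopped laws is $J$, so their total variation distance is at most $1/8$. For any event $E\in\mathcal F_N$, the event $E\cap\{n_N(x)\le n\}$ is determined by the stopped trajectory. Therefore
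$$\mathbb P_M\big(E\cap\{n_N(x)\le n\}\big)\le\mathbb P_{M'}(E)+\tfrac18.\tag{5}$$

The two models share $O$, so they align $\widehat M$ in the same way. Consequently $\mathrm{err}_x(M,\widehat M)<\theta$ implies $\mathrm{err}_x(M',\widehat M)>\theta$. The first claim follows from (5) with $E=\{\mathrm{err}_x(M,\widehat M)<\theta\}$. The second follows with $E=\{\mathrm{err}_x(M,\widehat M)\le\mathcal B(x)<\theta\}$, for which $\mathbb P_{M'}(E)\le\delta$. ∎

## Appendix D. Stability Bound

We use two elementary facts.

**(F1)** If $v,v'$ are probability vectors and $\|\alpha v-\alpha'v'\|\le\epsilon$ for real $\alpha,\alpha'$, then $|\alpha-\alpha'|\le\epsilon$ and $|\alpha|\,\|v-v'\|\le2\epsilon$.

**(F2)** If $\|\sum_ic_iv_i\|\ge\gamma\|c\|$ for all $c$, there are *dual vectors* $\phi_i$ with $\langle\phi_i,v_j\rangle=\mathbb 1\{i=j\}$ and $\|\phi_i\|_\infty\le1/\gamma$. This follows from the Hahn–Banach theorem.

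**Lemma 6 (Three Views).** *Suppose that*
$$\Big\|\sum_{i=1}^X\alpha_i\,u_i\otimes v_i\otimes w_i-\sum_{j=1}^X\alpha_j'\,u_j'\otimes v_j'\otimes w_j'\Big\|\le\epsilon,$$
*where all factors are probability vectors and all weights are nonnegative. Suppose that $\|\sum_i c_iv_i\|\ge\gamma\|c\|$ and $\|\sum_j c_jw_j'\|\ge\gamma\sigma\|c\|$ for all $c$, and that $\|u_i-u_l\|\ge\beta>0$ for $i\ne l$. Then, for every $i$,*
$$\alpha_i\min_j\|v_i-v_j'\|\le\frac{16X^2\epsilon}{\gamma^2\sigma\beta}.$$

*Proof.* Let $\phi_i$ be dual to $(v_i)$ and $\psi_j$ dual to $(w_j')$. Put
$$m_{ij}=\alpha_i\langle\psi_j,w_i\rangle,\qquad m_{ij}'=\alpha_j'\langle\phi_i,v_j'\rangle,\qquad\epsilon_1=\frac\epsilon{\gamma^2\sigma},\qquad\epsilon_2=\frac{4\epsilon_1}\beta\ge2\epsilon_1 .$$

Contracting the last two modes with $\phi_i$ and $\psi_j$ gives $\|m_{ij}u_i-m_{ij}'u_j'\|\le\epsilon_1$. By (F1), $|m_{ij}-m_{ij}'|\le\epsilon_1$ and $|m_{ij}|\,\|u_i-u_j'\|\le2\epsilon_1$. Since the $u_i$ are separated, for each $j$ at most one index $i$ has $|m_{ij}|>\epsilon_2$.

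Fix $i$. If $\alpha_i\le2X\epsilon_2$, the claim is trivial. Otherwise, contracting the three modes with $(\mathbf 1,\phi_i,\mathbf 1)$ gives $|\alpha_i-\sum_jm_{ij}'|\le\epsilon_1$. Hence
$$\sum_jm_{ij}\ge\alpha_i-(X+1)\epsilon_1\ge\alpha_i/2.$$
So some $j$ has $m_{ij}\ge\alpha_i/(2X)>\epsilon_2$, and then $|m_{lj}|\le\epsilon_2$ for all $l\ne i$.

Contracting the first mode with $\mathbf 1$ and the third with $\psi_j$ gives $\|\sum_lm_{lj}v_l-\alpha_j'v_j'\|\le\epsilon_1$. Thus $\|m_{ij}v_i-\alpha_j'v_j'\|\le X\epsilon_2$. By (F1), $\alpha_i\|v_i-v_j'\|\le4X^2\epsilon_2$. ∎

**Lemma 7 (A Substitute for Stationarity).** *Let $P$ be a stochastic matrix satisfying Asm. 2, and let $S=\sum_{l=0}^{X-1}X^{-l}P^l$. Then $|\det P|\ge\sigma^{X-1}$ and, entrywise,*
$$SP\le2X\,S,\qquad I\le(X/\sigma)^{X-1}SP .$$

*Proof.* Asm. 2 says that $\|P^{-1}\|_{\infty\to\infty}\le1/\sigma$. All eigenvalues of $P$ thus have modulus in $[\sigma,1]$, and one of them equals $1$. This gives the determinant bound.

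The coefficient of $z^l$ in the characteristic polynomial has modulus at most $\binom Xl\le X^{X-l}$. Solve the Cayley–Hamilton identity first for its highest term and then for its constant term. Since all powers of $P$ are nonnegative, we obtain
$$P^X\le X^XS,\qquad|\det P|\,I\le\sum_{l=1}^XX^{X-l}P^l=X^{X-1}SP .$$
It remains to note that $SP=X(S-I)+X^{1-X}P^X$. ∎

Now fix $M,M'\in\mathcal M(\gamma,\sigma)$, with $M'$ aligned to $M$. Start them from laws $p,p'$, apply the same fixed sequence of $H$ actions, and take the $\ell_1$ distance between the two laws of $(y_{1:H},r_{1:H})$. Let $\Delta_H(p,p')$ be the maximum of this distance over action sequences. It is nondecreasing in $H$ and jointly convex in $(p,p')$.

**Lemma 8 (Stability).** *For all laws $p,p'$, actions $a$ and states $x$,*
$$(pT_a)(x)\,\|O_x-O_x'\|\le\frac{C\,\Delta_{X+2}(p,p')}{\sigma^2\max\{\min_ip(i),\ \sigma^{X-2}\}}.\tag{6}$$
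*For all laws $b,b'$ and actions $a$,*
$$\sum_xb(x)\,\mathrm{err}_x(M,M')+\|b-b'\|\le K\,\Delta_{2X+1}(bT_a,b'T_a').\tag{7}$$

*Proof.* Write $P=T_a$, $\Delta=\Delta_{X+2}(p,p')$ and $e(x)=\|O_x-O_x'\|$. Let $S$ be as in Lemma 7.

**Step 1 (the backward kernel).** By continuity we may assume $p>0$. Put $\mu=pS$, $\alpha=\mu P$ and
$$U=\mathrm{diag}(\mu)\,P\,\mathrm{diag}(\alpha)^{-1}.$$
Then $\mu\ge p$, $\alpha>0$ and $\|\alpha\|\le2$. The columns $U_i$ are probability vectors.

Lemma 7 gives $\alpha\le2X\mu$, so $|\det U|\ge(2X)^{-X}\sigma^{X-1}$. Subtract column $l$ from column $i\neq l$ and apply Hadamard's inequality. This gives
$$\|U_i-U_l\|\ge|\det U|\ge(2X)^{-X}\sigma^{X-1}.$$

Also $U_i-U_l=\mathrm{diag}(\mu)P\xi$ with $\xi=e_i/\alpha_i-e_l/\alpha_l$. Since $\|P\xi\|_\infty\ge\sigma\|\xi\|_\infty\ge\sigma/2$, we have $\|U_i-U_l\|\ge\frac\sigma2\min_jp(j)$. The vectors $OU_i$ are therefore separated by
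$$\beta=(2X)^{-X}\gamma\sigma\max\{\min_jp(j),\ \sigma^{X-2}\}.$$

**Step 2 (bound on $f_O$).** Play $a$ repeatedly, and sum the laws of $(y_{l+1},y_{l+2},y_{l+3})$ with weights $X^{-l}$ for $0\le l<X$. Under $M$ the result is
$$\sum_i\alpha_i\,(OU_i)\otimes O_i\otimes(OP^\top e_i).$$
Under $M'$ it has the same form, with an arbitrary first factor for any component of weight zero. The two tensors are within $2\Delta$ of each other, and Lemma 6 applies.

Distinct columns of $O$ are at least $2\gamma$ apart, and so are those of $O'$. The alignment therefore matches every pair of columns at distance less than $\gamma$. Hence $e(x)\le(2/\gamma)\min_j\|O_x-O_j'\|$, and
$$(pSP)(x)\,e(x)\le\frac{C\Delta}{\sigma^2\max\{\min_jp(j),\ \sigma^{X-2}\}}.$$
Since $SP\ge P$, this proves (6). With the last inequality of Lemma 7, it also gives $p(x)e(x)\le K\Delta$.

**Step 3 (bounds on $f_R$ and $f_T$).** For any first action $a$, the law of $(y_1,r_1,y_2)$ under $M$ is
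$$\sum_{x,x'}p(x)f_T(x'|x,a)\;O_x\otimes f_R(\cdot|x,a)\otimes O_{x'} .$$
Replacing $O$ by $O'$ changes this tensor by at most $\sum_x(p+pT_a)(x)\,e(x)\le K\Delta$. The modified tensor is thus within $K\Delta$ of the law under $M'$.

Contract the first and third modes with the dual vectors of $O_x'$ and $O'_{x'}$, and sum the resulting bounds over $x'$. This gives
$$\big\|p(x)\,f_T(\cdot|x,a)\otimes f_R(\cdot|x,a)-p'(x)\,f_T'(\cdot|x,a)\otimes f_R'(\cdot|x,a)\big\|\le K\Delta .$$
Apply (F1) and take marginals. Together with Step 2, this yields
$$\sum_xp(x)\,\mathrm{err}_x(M,M')+\|p-p'\|\le K\,\Delta_{X+2}(p,p').\tag{8}$$

**Step 4 (one step back).** Let $p=bP$ and $p'=b'P'$, where $P'=T_a'$. For $l<X$, prefixing $l$ copies of $a$ shows that
$$\Delta_{X+2}(pP^l,p'P'^l)\le\Delta_{2X+1}(p,p').$$
By Lemma 7, $b\le(X/\sigma)^{X-1}\sum_{l<X}pP^l$. Applying (8) to each pair $(pP^l,p'P'^l)$ bounds the first term of (7). For the second term,
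$$\sigma\|b-b'\|\le\|(b-b')P'\|\le\|p-p'\|+\sum_xb(x)\,\mathrm{err}_x(M,M'). \qquad∎$$

## Appendix E. Proof of Thm. 4 and Cor. 5

Let $H=2X+1$. We assume $N\ge2H$, since otherwise all error bounds are trivial. We apply Lemma 8 in $\mathcal M(\gamma/2,\sigma/2)$, which changes only the constants.

**Step 1 (rounding).** Rounding moves each distribution by at most $2d\eta\le\gamma\sigma/2$. Hence $\mathcal G\subset\mathcal M(\gamma/2,\sigma/2)$. Also $|\mathcal G|\le(1+1/\eta)^d$, and all entries of a rounded model are positive.

Each entry shrinks by a factor of at most $1+d\eta$. Apart from a policy factor common to all models, the likelihood $\mathcal L$ is a sum of products of $3N$ entries. Comparing $\widehat M$ with the rounding of $M$ gives $\mathcal L(\widehat M)\ge\mathcal L(M)/e$.

**Step 2 (prediction error).** Fix $M'\in\mathcal G$ and a residue modulo $H$. Cut $\{1,\dots,N\}$ into blocks starting at the times with this residue, allowing shorter first and last blocks. For each block, let $Q,Q'$ be its conditional laws given the past under $M,M'$, and let $B=\sum\sqrt{QQ'}$.

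By successive conditioning, $\sqrt{\mathcal L(M')/\mathcal L(M)}\big/\prod B$ has expectation one under $M$. Apply Markov's inequality and a union bound. With probability $1-\delta/2$, for all $M'\in\mathcal G$ and all residues,
$$\sum_{\rm blocks}-\log B\le\frac12\log\frac{\mathcal L(M)}{\mathcal L(M')}+\log\frac{2H|\mathcal G|}\delta .$$

We have $-\log B\ge\|Q-Q'\|^2/8$. For a full block starting at $t$, both $Q$ and $Q'$ factor into a fixed-action probability and the same policy factor, which is at least $\pi_{\min}^H$. Hence $\Delta_H(p_t,p_t')\le\pi_{\min}^{-H}\|Q-Q'\|$. Taking $M'=\widehat M$ and summing over residues gives
$$\sum_{t\le N-H+1}\Delta_H(p_t,\hat p_t)^2\le C\iota.\tag{9}$$

**Step 3 (part (a)).** Apply (7) to $(b_t,\hat b_t,a_t)$ for $t\le N-H$, square, and sum using (9). The last $H$ times contribute $O(H)$. Therefore
$$n_N(x)\,\mathrm{err}_x(M,\widehat M)^2\le K\iota,\qquad\sum_{t\le N}\|b_t-\hat b_t\|^2\le K\iota .$$
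The second bound gives $\big|\sqrt{\hat n_N(x)}-\sqrt{n_N(x)}\big|\le\sqrt{K\iota}$. Since $\mathrm{err}_x\le2$, the first bound also holds with $\hat n_N(x)$ in place of $n_N(x)$.

**Step 4 (averaging).** Put $\epsilon=\sqrt{\iota/N}$. Let $\bar p$ and $\bar p'$ be the averages of $p_t$ and $\hat p_t$ over $t\le N-H+1$. By convexity, Cauchy–Schwarz and (9), $\Delta_H(\bar p,\bar p')\le C\epsilon$. Sum (6) over the $A\le1/\pi_{\min}$ actions to obtain
$$\Big(\sum_a(\bar pT_a)(x)\Big)\|\widehat O_x-O_x\|\le\frac{C\epsilon}{\sigma^2\max\{\min_i\bar p(i),\ \sigma^{X-2}\}}.\tag{10}$$

**Step 5 (part (b)).** Let $\phi_x$ be the dual vectors of the columns of $O$. Consider the three sequences
$$\phi_x(y_t)-\mathbb 1\{x_t=x\},\qquad\phi_x(y_t)-p_t(x),\qquad p_{t+1}(x)-\mathbb E[p_{t+1}(x)|\mathcal F_{t-1}].$$
Each is a martingale difference sequence bounded by $2/\gamma$. For the first, use the filtration that includes the hidden states. Moreover,
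$$\mathbb E[p_{t+1}(x)|\mathcal F_{t-1}]=\mathbb P(x_{t+1}=x|\mathcal F_{t-1})\le\sum_a(p_tT_a)(x).$$

By Azuma's inequality, there is a constant $C_0$ of type $C$ such that, with probability $1-\delta/2$, for all $x$,
$$\bar p(x)\ge\omega_N(x)-C_0\epsilon,\qquad\sum_a(\bar pT_a)(x)\ge\omega_N(x)-C_0\epsilon .$$
If either $\omega_N(x)$ or the maximum in (b) is at most $2C_0\epsilon$, then (b) follows from $\|\widehat O_x-O_x\|\le2$. Otherwise, substituting these two inequalities into (10) loses a factor of at most four. This proves Thm. 4. ∎

**Proof of Cor. 5.** The ladder models belong to the class, with $+$ as the marked state, so the lower bound is Thm. 1(b).

For the upper bound, $\widehat M$ is separated by Step 1. In this class $p_t\ge\omega$ entrywise for $t\ge2$, so $\min_i\bar p(i)\ge\omega/2$. Also $(\bar pT_a)(x)\ge1/8$ for the marked state. The claim follows from (10) with $\delta=1/8$, together with the trivial bound $\|\widehat O_x-O_x\|\le2$. ∎
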